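# Landmark diffusion without the manifold hypothesis: a Hausdorff-stable Laplacian on every compact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark diffusion makes spectral embedding cheap by routing a random walk on the data through a small set of landmarks. Its continuum theory assumes landmarks sampled from a smooth manifold and noise whose effect vanishes. We remove both assumptions for the Gaussian kernel with the anchor-graph normalization. We require instead that the data have a log-Lipschitz density on a smooth convex domain, with everything scaled into the unit ball. Any bounded signal with Gaussian noise of fixed size qualifies after truncation.

To every compact set $K$ we attach a Laplacian, which diffuses along $K$ and jumps across its medial axis. For any $m$ landmarks at Hausdorff distance $\delta$ from $K$, and any bandwidth $\epsilon\le1$, the Green operators of landmark diffusion and of this Laplacian differ by at most $C(\delta+\epsilon\log 2m)^\theta$. Here $C$ and $\theta$ depend only on the Lipschitz constant of the log-density. For log-concave data, every reciprocal eigenvalue is within $8\delta+\epsilon(1+2\log m)$ of its limit, in every dimension. A linear rate also holds for Gaussian tubes around $K$. For a smooth manifold observed with noise level $\sigma$, each limiting eigenvalue is within $O(\sigma^2)$ of the weighted Laplace–Beltrami eigenvalue. A finite-sample bound is included.

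**Keywords:** graph Laplacian, landmark, Roseland, robustness, Hausdorff distance, Hessian metric.

## 1. Introduction

Spectral embedding is a basic tool of unsupervised learning. Its standard justification is that a graph Laplacian built on samples from a manifold approximates the Laplace–Beltrami operator, as in the diffusion map (DM) [11]. Real datasets strain this justification in three ways. They are too large for an $n\times n$ kernel matrix. Their noise does not shrink as more data arrive. Their underlying shape may branch, have corners or change dimension.

Shen and Wu [26] addressed the first two difficulties with Roseland, a walk that passes through $m\ll n$ landmarks. They proved spectral convergence when data and landmarks are sampled from a smooth manifold, and robustness when the noise level per coordinate tends to zero. They also asked how much geometry the landmarks retain, and how landmarks should be chosen to guarantee performance.

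We study these questions when the noise stays fixed and the landmarks are arbitrary. With a suitable normalization, landmark diffusion depends on its landmarks essentially only through the distance function to them. It has a continuum limit on every compact set, and Hausdorff approximation is the only geometric requirement on the landmarks.

### 1.1. Related work – scalability

The normalization used here is that of anchor graphs [23] and landmark-based spectral clustering [7]; see also [10]. The manifold analysis of [26] has been extended to alternating diffusion [28] and vector diffusion maps [29]. For full graph Laplacians on manifolds, see [18] and its references.

Beyond manifolds, Burago, Ivanov and Kurylev [5] and Divol [16] prove spectral stability on metric measure spaces under doubling-type conditions. They compare operators at a positive bandwidth. Our bounds are uniform as the bandwidth tends to zero, and they impose no condition on the limiting set.

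### 1.2. Related work – robustness

Most noise analyses compare the noisy operator with its clean counterpart [1, 8, 14, 15, 17, 26]. When the bandwidth tends to zero, this requires the effect of the noise to be small relative to the bandwidth. We work in the opposite regime, where the limit is a different operator.

### 1.3. Our contribution

For data with a log-Lipschitz density on a bounded convex domain, we prove four results.

1. Landmark diffusion converges in the norm of Green operators, at a Hölder rate that is uniform over all compact sets and dimensions (Theorem 1).
2. Under a convexity condition, the rate is linear for all reciprocal eigenvalues at once, with explicit constants, and has exponent $1/2$ for the operators. Both exponents are optimal in the Hausdorff distance (Theorem 2 and Section 5).
3. The empirical spectrum concentrates for arbitrary landmarks chosen independently of the data (Theorem 3).
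4. The limit is an explicit jump–diffusion form, which recovers the weighted Laplace–Beltrami spectrum of a manifold as the noise vanishes (Theorem 4).

To our knowledge, this is the first small-bandwidth spectral convergence theorem for a graph Laplacian that covers arbitrary compact sets.

Several ideas come from elsewhere. For the first eigenvalue, a bound uniform in the bandwidth is due to Delalande [12], following Delalande and Mérigot [13]. Chewi and Pooladian [9] paired the Brascamp–Lieb and Cramér–Rao inequalities in entropic transport. Diffusions of Hessian metrics approximate smooth Schrödinger bridges in [25]. Hausdorff stability of the nearest-point map is proved in [6].

Our Lemma 1 is a Bochner–Reilly identity (compare [20]) and a real analogue of the Kähler eigenvalue variation formula of [3]. On Riemann surfaces, Liu [22] compares reciprocal eigenvalues through Kähler potentials, which is the closest precedent we know for Proposition 2.

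### 1.4. Organization of the paper

Section 2 describes the algorithm. Sections 3 and 4 state the theorems, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. Summary of the algorithm

### 2.1. The landmark diffusion algorithm

Take data $x_1,\dots,x_n\in\mathbb R^D$, landmarks $Y=\{y_1,\dots,y_m\}$ and a bandwidth $\epsilon>0$. Set
$$
P_j(x)=\frac{e^{-|x-y_j|^2/2\epsilon}}{\sum_l e^{-|x-y_l|^2/2\epsilon}},\qquad A_{ij}=P_j(x_i),\qquad \widehat T=A\,\mathrm{diag}(A^\top\mathbf 1)^{-1}A^\top .
$$
The matrix $\widehat T$ is symmetric and stochastic. Its eigenvectors give the embedding, and they are obtained from an $n\times m$ singular value decomposition.

Let $1=\hat\mu_0>\hat\mu_1\ge\cdots$ be its eigenvalues, padded with zeros. We study
$$
\hat\tau_k=\frac{\epsilon}{1-\hat\mu_k},\qquad k\ge1,
$$
the reciprocal eigenvalues of the graph Laplacian $(I-\widehat T)/\epsilon$.

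### 2.2. Relationship with Roseland

Roseland uses the same data-to-landmark affinities $W$ at the same cost, but it normalizes after forming $WW^\top$. Here the rows of $W$ are normalized first. Section 5 shows that Theorem 1 fails without this change.

Suppose the data lie in $\mathbb R^q$ and the landmarks lie in a subspace $\mathbb R^D$. Then $P_j(x)$ depends only on the projection of $x$ to that subspace. Our results apply to the projected data, whatever the value of $q$ and the noise in the remaining coordinates.

## 3. Asymptotic behavior without the manifold setup

### 3.1. Data model

The following assumption is in force throughout.

**Assumption 1.** The domain $\Omega\subset\mathbb R^D$ is open and convex with smooth boundary. The data are i.i.d. with density $\rho=e^{-U}$ on $\Omega$, where $U$ is $L$-Lipschitz. The domain, the landmarks and the nonempty compact sets $K,K'$ below lie in the closed unit ball.

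The last condition only fixes the unit of length. For an example, add $N(0,\sigma^2I)$ noise to any random vector in the unit ball and discard observations outside $\Omega$. The assumption then holds with $L=2/\sigma^2$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $L^2_0$ for its mean-zero subspace.

**Definition 1.** Let $\pi_j=\int P_j\rho$. The population transition operator and its Green operator are
$$
Tu=\sum_j\frac{\langle P_j,u\rangle}{\pi_j}P_j,\qquad R_{Y,\epsilon}=\epsilon(I-T)^{-1}\ \text{ on }L^2_0 .
$$
Let $\tau_1(Y,\epsilon)\ge\tau_2(Y,\epsilon)\ge\cdots$ be the eigenvalues of $R_{Y,\epsilon}$. They equal $\epsilon$ for $k\ge m$.

### 3.2. The landmark potential

The kernel is governed by the first of the two convex functions
$$
\phi_{Y,\epsilon}(x)=\epsilon\log\sum_je^{(x\cdot y_j-|y_j|^2/2)/\epsilon},\qquad
\phi_K(x)=\max_{y\in K}\Big(x\cdot y-\frac{|y|^2}2\Big).
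$$
Both are $1$-Lipschitz. We have $\phi_K=(|x|^2-\mathrm{dist}(x,K)^2)/2$ and $0\le\phi_{Y,\epsilon}-\phi_Y\le\epsilon\log m$. Write $\operatorname{osc}=\sup_\Omega-\inf_\Omega$, and let $d_H$ be the Hausdorff distance. Then
$$
\operatorname{osc}(\phi_K-\phi_{K'})\le4d_H(K,K'),\qquad
\operatorname{osc}(\phi_{Y,\epsilon}-\phi_K)\le4d_H(Y,K)+\epsilon\log m. \tag{1}
$$

### 3.3. Spectral convergence

**Theorem 1 (Convergence on every compact set).** There are $C,\theta>0$, depending only on $L$, with the following property. For every $K$ there is a compact, nonnegative, self-adjoint operator $G_K$ on $L^2_0$ such that, for every landmark set and every $0<\epsilon\le1$,
$$
\|R_{Y,\epsilon}-G_K\|\le C\big(d_H(Y,K)+\epsilon\log 2m\big)^\theta. \tag{2}
$$
Moreover, $\|G_K-G_{K'}\|\le C\,d_H(K,K')^\theta$.

The proof is in Appendix C. Let $\tau_1(K)\ge\tau_2(K)\ge\cdots$ be the eigenvalues of $G_K$. The bound (2) controls all eigenvalues simultaneously, as well as the eigenspace of each positive eigenvalue.

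The landmarks may be clustered arbitrarily and may lie off $K$. The kernel width $\sqrt\epsilon$ may be far smaller than their spacing or their distance to $K$.

**Theorem 2 (Sharp rate).** Suppose $U+\kappa\phi_K$ is convex on $\Omega$ for some $\kappa\ge0$. Let $\eta=\operatorname{osc}(\phi_{Y,\epsilon}-\phi_K)$. If $\kappa(\eta+\epsilon)<1$, then for every $k\ge1$,
$$
|\tau_k(Y,\epsilon)-\tau_k(K)|\le\frac{(2\eta+\epsilon)\,(1+\kappa\tau_k(K))}{1-\kappa\eta}. \tag{3}
$$
Moreover, (2) holds with $\theta=1/2$ and $C=C(L,\kappa)$.

The proof is in Appendix D.

**Remark 1.** The convexity condition holds in the following cases.

- The density is log-concave and $K$ is arbitrary. Here $\kappa=0$, and
$$
\sup_k|\tau_k(Y,\epsilon)-\tau_k(K)|\le 8d_H(Y,K)+\epsilon(1+2\log m).
$$
- The density is a Gaussian tube $\rho\propto\exp(-U_0-\mathrm{dist}(\cdot,K)^2/2\sigma^2)$ around an arbitrary $K$, with $\nabla^2U_0\ge-\sigma^{-2}I$. Here $\kappa=\sigma^{-2}$.
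- The set $K$ contains $\Omega$, and $\nabla^2U\ge-\kappa I$.

### 3.4. Idea of the analysis

Let $H=\nabla^2\phi_{Y,\epsilon}$. We first compare landmark diffusion with the differential operator $-\rho^{-1}\operatorname{div}(\rho H^{-1}\nabla\,\cdot\,)$. Its coefficients can be extremely degenerate, and they converge only weakly, which in general does not determine a limiting spectrum.

The extra information is that $H$ is a Hessian. This forces the Jacobian of the flux $V=H^{-1}\nabla u$ to have real eigenvalues, so $\operatorname{tr}((\nabla V)^2)\ge0$. Because of this sign, we can move both derivatives off a perturbation of the potential and bound its effect by its supremum norm.

### 3.5. Variance analysis

Here the landmarks are deterministic, or independent of the data. Put $\pi_{\min}=\min_j\pi_j$ and $\tau_k=\tau_k(Y,\epsilon)$.

**Theorem 3 (Finite samples).** Let $0<t\le1/3$, $0<\zeta<1$ and
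$$
n\ge\frac{3\tau_1\log(4m/\zeta)}{\epsilon\,\pi_{\min}t^2}.
$$
With probability at least $1-\zeta$, the following hold for all $k\ge1$.

1. $|\hat\tau_k-\tau_k|\le3t\tau_k$.
2. If $\hat\mu_k\ge3/4$, each corresponding eigenvector of $\widehat T$ is the restriction to the data of a function $\sum_j\hat f_jP_j$ whose centered version $u\in L^2_0$ satisfies $\|R_{Y,\epsilon}u-\hat\tau_ku\|\le6t\tau_1\|u\|$.

**Corollary 1.** Fix $D$, $L$ and $\beta\in(0,1)$. Let $Y\subset\overline\Omega$ have at most $n^\beta$ points, and take $\epsilon=n^{-2(1-\beta)/(D+6)}$. For large $n$, with probability at least $1-n^{-2}$,
$$
\sup_k|\hat\tau_k-\tau_k(K)|\le C\big(d_H(Y,K)+\epsilon\log n\big)^\theta .
$$
Under the convexity condition of Theorem 2, the exponent is $1$.

Both proofs are in Appendix E.

## 4. Noise analysis: the limiting operator

The energy of the limit is
$$
\mathcal D_K(u)=\sup_{g\in L^2_0}\{2\langle g,u\rangle-\langle g,G_Kg\rangle\}\in[0,\infty],\qquad u\in L^2(\rho).
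$$
Its nonzero min–max values are the numbers $1/\tau_k(K)$.

Let $\mathsf p=\nabla\phi_K$, which is the nearest-point map onto $K$, defined almost everywhere. Its derivative $\mathsf H=\nabla^2\phi_K$ is a positive semidefinite matrix-valued measure on $\Omega$. Let $\Sigma$ be the jump set of $\mathsf p$ in $\Omega$, which lies in the medial axis of $K$, and let $\mathsf p^\pm$ be the two traces there. Off $\Sigma$ we use the approximately continuous representative of $\mathsf p$.

**Theorem 4 (Identification of the limit).**

(a) $\mathcal D_K(u)<\infty$ if and only if $\nabla u=\mathsf HV$ as distributions for a Borel field $V$ with $\int\mathsf H(V,V)<\infty$. In that case $\mathcal D_K(u)=\int\rho\,\mathsf H(V,V)$.

(b) For $f\in C^1(\mathbb R^D)$,
$$
\mathcal D_K(f\circ\mathsf p)=\int_{\Omega\setminus\Sigma}\rho\,\mathsf H\big(\nabla f(\mathsf p),\nabla f(\mathsf p)\big)
+\int_\Sigma\frac{(f(\mathsf p^+)-f(\mathsf p^-))^2}{|\mathsf p^+-\mathsf p^-|}\,\rho\,d\mathcal H^{D-1}. \tag{4}
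$$

(c) Let $M\subset\Omega$ be a closed, connected, smooth submanifold of positive dimension. Let $Z$ have a smooth positive density $p$ on $M$, and let $\xi\sim N(0,I)$ be independent of $Z$. Let $\rho$ be the law of $Z+\sigma\xi$ conditioned on $\Omega$. For each fixed $k$, as $\sigma\to0$,
$$
1/\tau_k(M)=\lambda_k+O(\sigma^2),
$$
where $\lambda_k$ is the $k$-th nonzero eigenvalue of $-p^{-1}\operatorname{div}_M(p\nabla_M\,\cdot\,)$.

The proof is in Appendix F.

The second term of (4) describes the short circuits caused by noise: an observation near the medial axis links two distant parts of $K$. These links survive as $\epsilon\to0$, but they contribute finite energy.

## 5. Examples

**Voronoi Laplacians.** For finite $K$, Theorem 4 gives the finite-volume Laplacian on the Voronoi cells. For $K\supset\Omega$, it gives the Neumann operator $-\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot\,)$, with eigenvalues $\lambda_k(\rho)$.

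Suppose $\rho$ is log-concave and every point of $\Omega$ is within $\delta$ of $Y$. Then $\operatorname{osc}(\phi_Y-|x|^2/2)\le\delta^2/2$. Letting $\epsilon\to0$ in (3) gives
$$
|\tau_k(Y)-1/\lambda_k(\rho)|\le\delta^2\qquad\text{for all }k,
$$
in every dimension and with no condition on the shapes of the cells.

**Optimality of the exponents.** Let $\rho$ be uniform on $(-1,1)$ and $K=\{c-\ell,c+\ell\}$. By Theorem 4, $G_K$ has rank one. Its eigenvalue is $\ell(1-c^2)$, and its eigenfunction is the centered indicator of $(c,1)$. Moving $\ell$ by $\delta$ changes the eigenvalue by order $\delta$. Moving $c$ by $\delta$ changes the operator by order $\sqrt\delta$. So neither exponent in Theorem 2 can be improved.

**The normalization matters.** Keep this density and take $Y=\{\pm1/2\}$, with Gaussian affinities $W_\pm$. The population Roseland walk changes landmark with probability
$$
\Big(\int W_+\Big)^{-1}\int\frac{W_+W_-}{W_++W_-}\le C\epsilon^{-1/2}e^{-1/(8\epsilon)}.
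$$
Its first reciprocal eigenvalue therefore diverges as $\epsilon\to0$, whereas $\tau_1(Y,\epsilon)\to1/2$.

## 6. Discussion and conclusion

Noise of fixed size gives the data a density in the ambient space, and integration by parts against that density replaces the regularity of a manifold. Landmark design then reduces to approximating the desired set in Hausdorff distance.

The results have limits. They do not cover noise-free data supported on a lower-dimensional set. The exponent obtained in Theorem 1 is exponentially small in $L$, and we do not know its best value. Eigenfunctions converge in $L^2$; uniform convergence is impossible in general, since the limits can be discontinuous. We make no optimality claim for the sample size in Corollary 1.

## Appendix A. Technical background for the proofs

### A.1. Known facts

**(F1) Brascamp–Lieb inequality [4, 20].** Let $Q\propto e^{-\Phi}$ be a probability density on $\Omega$, with $\Phi$ smooth and $\nabla^2\Phi>0$ on $\overline\Omega$. Then $\operatorname{Var}_Qu\le\int(\nabla^2\Phi)^{-1}(\nabla u,\nabla u)\,Q$ for $u\in H^1(\Omega)$.

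**(F2) Lasry–Lions regularization [21], followed by mollification.** Let $a$ be bounded and $L$-Lipschitz, and let $t>0$. There is a smooth $a_t$ with $|a-a_t|\le Ct$, $|\nabla a_t|\le L$ and $\|\nabla^2a_t\|_{\rm op}\le C/t$, where $C$ depends only on $L$.

**(F3) Matrix Chernoff bound [27].** Take $n$ i.i.d. positive semidefinite matrices of size at most $m$, with mean $I$ and norm at most $b$. For $t\le1$, their average is within $t$ of $I$ except with probability at most $2me^{-nt^2/3b}$.

**(F4) Chain rule in BV [2, Theorem 3.96].** Let $\mathsf p$ be a bounded BV map and $f\in C^1$. The diffuse part of $\nabla(f\circ\mathsf p)$ is given by the classical chain rule. Its jump part is $(f(\mathsf p^+)-f(\mathsf p^-))\,\mathbf n\,\mathcal H^{D-1}|_\Sigma$, where $\mathbf n$ is the normal to $\Sigma$.

### A.2. Regular potentials and fluxes

Call $\phi$ *regular* if it is smooth on $\overline\Omega$, with $|\nabla\phi|\le1$ and $H=\nabla^2\phi>0$ there. Two regular potentials satisfy $\operatorname{osc}(\phi-\phi')\le4$. If $\chi_s$ is a mollifier, the regular potentials
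$$
\phi^s=(1-s)\,\phi_K*\chi_s+s|x|^2/2 \tag{5}
$$
converge uniformly to $\phi_K$ as $s\to0$.

For regular $\phi$, define a compact operator $G_\phi$ on $L^2_0$, with eigenvalues $\tau_k(\phi)$, by
$$
\langle g,G_\phi g\rangle=\sup_{u\in H^1}\Big\{2\langle g,u\rangle-\int H^{-1}(\nabla u,\nabla u)\rho\Big\}. \tag{6}
$$

Suppose $U$ and $g$ are smooth. A field $F$ is *admissible* for $g$ if it is tangent to $\partial\Omega$ and $-\operatorname{div}(\rho F)=\rho g$. By elliptic regularity, the *flux* $V=H^{-1}\nabla G_\phi g$ is smooth and admissible.

Put $\|F\|_H^2=\int H(F,F)\rho$. If $F$ is admissible, then $F-V$ is orthogonal in this norm to every field $H^{-1}\nabla v$. Hence
$$
\langle g,G_\phi g\rangle=\|V\|_H^2\le\|F\|_H^2,\qquad
\|V-H^{-1}\nabla v\|_H\le\|F-H^{-1}\nabla v\|_H. \tag{7}
$$

### A.3. The landmark energy

Write $R=R_{Y,\epsilon}$. Define $P:L^2(\pi)\to L^2(\rho)$ by $Pf=\sum_jf_jP_j$, so that $T=PP^*$. Let $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ refer to the distribution $(P_j(x))_j$ on the landmarks. Set
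$$
\mathcal E(f)=\epsilon^{-1}\int\operatorname{Var}_x(f)\,\rho=\epsilon^{-1}\langle f,(I-P^*P)f\rangle_\pi .
$$
Since $R-\epsilon=\epsilon P(I-P^*P)^{-1}P^*$ on $L^2_0$,
$$
\langle g,(R-\epsilon)g\rangle=\sup_f\{2\langle g,Pf\rangle-\mathcal E(f)\}. \tag{8}
$$

### A.4. Two reductions

*Smooth densities.* Regard (6), (8) and $\|g\|^2$ as quadratic forms in $g\rho$. Changing $U$ by at most $t$ in supremum norm multiplies each by a factor in $[e^{-t},e^t]$, uniformly in the potential. So eigenvalue and operator-norm estimates pass to uniform limits of $U$. In Appendices B–D we may therefore take $U$ and $g$ smooth.

*Regular landmark potentials.* Allow positive weights on the landmarks in the definitions of $P_j$ and $\phi=\phi_{Y,\epsilon}$. With or without weights,
$$
P_j\propto e^{(x\cdot y_j-\phi)/\epsilon},\qquad
\nabla Pf=\epsilon^{-1}\operatorname{Cov}_x(y,f),\qquad
H=\epsilon^{-1}\operatorname{Cov}_x(y,y), \tag{9}
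$$
where the first proportionality is in $x$. Adding $D+1$ affinely independent landmarks of small weight makes $\phi$ regular. As their weight tends to zero, $\phi$ converges uniformly to the original potential. The operators $T$ and $R$ converge in norm, since the $j$-th term of $T$ has norm at most $\sup P_j$. We may thus assume that the landmark potential is regular.

## Appendix B. Two key lemmas

**Lemma 1.** Let $V$ be the flux of $g$ for a regular potential. There is a signed measure $\omega\ge\nabla^2U(V,V)\rho\,dx$ on $\overline\Omega$, of total mass $\|g\|^2$, such that for every smooth $w$,
$$
\int\nabla^2w(V,V)\rho=\int w\,d\omega+\int w\,(g^2-2V\cdot\nabla g)\rho, \tag{10}
$$
and equivalently
$$
\int\nabla^2w(V,V)\rho=\int w\,d\omega-\int wg^2\rho+2\int g\,(V\cdot\nabla w)\rho. \tag{11}
$$

*Proof.* Admissibility gives $\int(V\cdot\nabla v)\rho=\int gv\rho$ for all smooth $v$. Since $g=V\cdot\nabla U-\operatorname{div}V$, direct differentiation gives
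$$
\nabla^2w(V,V)=V\cdot\nabla(V\cdot\nabla w)-\nabla_VV\cdot\nabla w,
$$
$$
\rho^{-1}\operatorname{div}(\rho\nabla_VV)=\operatorname{tr}((\nabla V)^2)+\nabla^2U(V,V)-V\cdot\nabla g .
$$
On $\partial\Omega$, tangency gives $\nabla_VV\cdot\mathbf n=-\mathrm{II}(V,V)$, where $\mathbf n$ is the outer normal and $\mathrm{II}\ge0$ by convexity. Integration by parts yields
$$
\int\nabla^2w(V,V)\rho=\int w\,d\omega+\int(g\,V\cdot\nabla w-w\,V\cdot\nabla g)\rho,
$$
where
$$
\omega=\big[\operatorname{tr}((\nabla V)^2)+\nabla^2U(V,V)\big]\rho\,dx+\mathrm{II}(V,V)\rho\,\mathcal H^{D-1}|_{\partial\Omega}.
$$
Both formulas now follow from $\int V\cdot\nabla(wg)\,\rho=\int wg^2\rho$. Taking $w=1$ gives the mass.

It remains to show that $\operatorname{tr}((\nabla V)^2)\ge0$. Differentiating $HV=\nabla u$ gives
$$
(H\nabla V)_{ij}=\partial_{ij}u-\sum_lV_l\,\partial_{ijl}\phi,
$$
which is symmetric. So $\nabla V$ is similar to the symmetric matrix $H^{-1/2}(H\nabla V)H^{-1/2}$, and its eigenvalues are real. ∎

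For a vector field $V$, define the seminorm
$$
e(V)=\min_f\Big(\epsilon^{-1}\int\operatorname{Var}_x\big(f-V(x)\cdot y\big)\rho\Big)^{1/2}.
$$
Taking $f=0$ shows $e(V)\le\|V\|_H$.

**Lemma 2.** Let $\phi$ be a regular landmark potential.

(a) If $V$ is the flux of $g$, then $\langle g,(G_\phi+\epsilon-R)g\rangle=e(V)^2$. In particular $R\le G_\phi+\epsilon$.

(b) Suppose $\phi_0$ is regular, $U+\kappa\phi_0$ is convex and $\kappa\epsilon<1$. With $\eta=\operatorname{osc}(\phi-\phi_0)$,
$$
R\ge(1-\kappa\epsilon)e^{-\kappa\eta}G_\phi .
$$

*Proof.* (a) By admissibility and (9), $\langle g,Pf\rangle=\epsilon^{-1}\int\operatorname{Cov}_x(V\cdot y,f)\rho$. Completing the square in (8) gives $\langle g,(R-\epsilon)g\rangle=\|V\|_H^2-e(V)^2$. Now use (7).

(b) Let $Q_j=P_j\rho/\pi_j$. Then $\sum_j\pi_jQ_j=\rho$ and $\langle u,(I-T)u\rangle=\sum_j\pi_j\operatorname{Var}_{Q_j}u$. By (9),
$$
Q_j\propto e^{\kappa(\phi_0-\phi)}e^{-\Phi_j},\qquad
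\Phi_j=(\epsilon^{-1}-\kappa)\phi+(U+\kappa\phi_0)-x\cdot y_j/\epsilon .
$$
We have $\nabla^2\Phi_j\ge(\epsilon^{-1}-\kappa)H$, so (F1) applies to $e^{-\Phi_j}$. The factor $e^{\kappa(\phi_0-\phi)}$ costs at most the ratio $e^{\kappa\eta}$ of its maximum to its minimum, because a variance is a minimum over constants. Summing over $j$,
$$
\epsilon^{-1}\langle u,(I-T)u\rangle\le\frac{e^{\kappa\eta}}{1-\kappa\epsilon}\int H^{-1}(\nabla u,\nabla u)\rho .
$$
Passing to the dual forms gives the claim. ∎

## Appendix C. Proof of Theorem 1 – convergence on every compact set

The measure $\omega$ is nonnegative for a constant density. We derive estimates in that case and transfer them to $\rho$. Constants $C$ depend only on $L$.

Let $\gamma=(\max\rho)\,dx$ and $a=\rho/\max\rho$. Then $e^{-2L}\le a\le1$ and $|\nabla a|\le L$. Write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$.

Fix a regular $\phi$. For smooth $h$ with $\int h\,dx=0$, let $V_h$ be the unique tangent field of the form $H^{-1}\nabla v$ with $-\operatorname{div}V_h=h$. By (11) for a constant density,
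$$
\Big|\int\nabla^2w(V_h,V_h)\,d\gamma\Big|\le\operatorname{osc}(w)\|h\|_\gamma^2+2\|h\|_\gamma\|V_h\cdot\nabla w\|_\gamma . \tag{12}
$$

**Lemma 3.** Let $\phi'$ be regular with Hessian $H'$, and let $\eta=\operatorname{osc}(\phi'-\phi)$. Then:

1. $\|V_h\|_\gamma\le3\|h\|_\gamma$.
2. $\int H'(V_h,V_h)\,d\gamma\le8\|h\|_\gamma^2$.
3. $\big|\|V_h\|_{H'}^2-\|V_h\|_H^2\big|\le C\sqrt\eta\,\|h\|_\gamma^2$.
4. If $\phi$ is a landmark potential, then $e(V_h)\le\sqrt\epsilon\,\|h\|_\gamma$.

*Proof.* Normalize $\|h\|_\gamma=1$ and write $V=V_h$. Taking $w=|x|^2/2$ in (12) gives $\|V\|_\gamma^2\le\frac12+2\|V\|_\gamma$, which proves item 1. Taking $w=\phi'$ then proves item 2.

For item 3, let $w=\phi'-\phi$, shifted so that $|w|\le\eta$. We have $\nabla^2(w^2/2)=\nabla w\otimes\nabla w+w(H'-H)$. Applying (12) to $w^2/2$, and item 2 to both potentials, gives
$$
\|V\cdot\nabla w\|_\gamma^2\le16\eta+\eta^2/2+12\eta\le30\eta .
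$$
We must bound $\int a\,\nabla^2w(V,V)\,d\gamma$. Take $a_t$ from (F2) with $t=\sqrt\eta$. By item 2, replacing $a$ with $a_t$ costs $Ct$. Next,
$$
a_t\nabla^2w(V,V)=\nabla^2(a_tw)(V,V)-2(V\cdot\nabla a_t)(V\cdot\nabla w)-w\,\nabla^2a_t(V,V).
$$
The first term integrates to $O(\sqrt\eta)$ by (12) and the bound on $V\cdot\nabla w$. The second does so by Cauchy–Schwarz. The third contributes at most $C\eta/t$. This proves item 3.

For item 4, apply Lemma 2 to the constant density with $\kappa=0$. Part (b) gives $R\ge G_\phi$ for that density. Part (a) then gives $e(V)^2\le\epsilon$ when $e$ is computed with $\gamma$. Finally, $\rho\,dx\le\gamma$. ∎

The next step is a reference-medium expansion, as used for composites [24]. Put $r=\max(1/2,1-e^{-2L})$ and $\Lambda=2(1+3L)$.

**Lemma 4.** Let $V$ be the flux of $g$, with $\|g\|=1$. For each integer $N\ge0$ there are $h,h'$ with $\|h\|_\gamma,\|h'\|_\gamma\le\Lambda^N$ such that $F=V_h+V_{h'}/a$ is admissible for $g$, and
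$$
\|V-V_h\|_H\le\|V_{h'}/a\|_H\le Cr^N .
$$

*Proof.* On mean-zero functions, define
$$
\mathcal Sz=-\operatorname{div}((1-a)V_z)=(1-a)z+\nabla a\cdot V_z .
$$
By Lemma 3, $\|\mathcal Sz\|_\gamma\le(1+3L)\|z\|_\gamma$. By (7) for the constant density,
$$
\int H(V_{\mathcal Sz},V_{\mathcal Sz})\,d\gamma\le\int(1-a)^2H(V_z,V_z)\,d\gamma\le r^2\int H(V_z,V_z)\,d\gamma .
$$

Let $h_0=ag$, so that $\|h_0\|_\gamma\le1$. Put $h=\sum_{j<N}\mathcal S^jh_0$ and $h'=\mathcal S^Nh_0$. The norm bounds follow, and
$$
-\operatorname{div}(aF)=h-\mathcal Sh+h'=h_0,
$$
so $F$ is admissible. The first inequality of the lemma is (7). The second follows from the contraction above and Lemma 3(2). ∎

Taking $N=0$ shows that $\|G_\phi\|\le C$ for all regular $\phi$. Let $\alpha=\log(1/r)/\log(\Lambda/r)$. Balancing the two terms gives
$$
\min_N(r^N+z\Lambda^N)\le Cz^\alpha\qquad(0<z\le2). \tag{13}
$$

**Proposition 1.** For regular potentials, $\|G_\phi-G_{\phi'}\|\le C\operatorname{osc}(\phi-\phi')^{\alpha/4}$. For a regular landmark potential and $\epsilon\le1$, $\|R-G_\phi\|\le C\epsilon^\alpha$.

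*Proof.* Admissibility does not depend on the potential, so we may use the field $F$ of Lemma 4 in (7) for $\phi'$. With Lemma 3(3) and Lemma 4,
$$
\langle g,G_{\phi'}g\rangle^{1/2}\le\|V_h\|_{H'}+e^{2L}\|V_{h'}\|_{H'}
\le\langle g,G_\phi g\rangle^{1/2}+C(r^N+\eta^{1/4}\Lambda^N).
$$
Apply (13), square, and exchange $\phi$ and $\phi'$. This proves the first claim.

By Lemma 3(4),
$$
e(V)\le e(V_h)+\|V-V_h\|_H\le\sqrt\epsilon\,\Lambda^N+Cr^N .
$$
Now (13) and Lemma 2(a) prove the second claim. ∎

*Proof of Theorem 1.* By Proposition 1, the map $\phi\mapsto G_\phi$ extends to uniform limits of regular potentials, with the same estimate. Set $G_K=G_{\phi_K}$. As a norm limit, it is compact, self-adjoint and nonnegative. With the reductions of Section A.4,
$$
\|R-G_K\|\le C\epsilon^\alpha+C\operatorname{osc}(\phi_{Y,\epsilon}-\phi_K)^{\alpha/4}.
$$
Both assertions follow from (1), with $\theta=\alpha/4$. ∎

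## Appendix D. Proof of Theorem 2 – sharp rate

**Proposition 2.** Let $\phi_0,\phi_1$ be regular, with $U+\kappa\phi_0$ convex. Let $\eta=\operatorname{osc}(\phi_1-\phi_0)$, and suppose $\kappa\eta<1$. Then for all $k$,
$$
|\tau_k(\phi_1)-\tau_k(\phi_0)|\le\frac{\eta\,(2+\kappa\tau_k(\phi_0))}{1-\kappa\eta}.
$$

*Proof.* Let $w=\phi_1-\phi_0$ and $\phi_s=\phi_0+sw$, with Hessian $H_s$. Write $\tau(s)=\tau_k(\phi_s)=1/\lambda(s)$.

The forms $\int H_s^{-1}(\nabla u,\nabla u)\rho$ depend analytically on $s$ and have common domain $H^1$. By [19, Chapter VII], $\lambda$ is continuous and piecewise analytic. At its analytic points, for a suitable normalized eigenfunction $u$,
$$
\lambda'=-X,\qquad X=\int\nabla^2w(V,V)\rho,\qquad V=H_s^{-1}\nabla u .
$$

The field $V$ is the flux of $g=\lambda u$. Also $V\cdot\nabla g=\lambda H_s(V,V)$ and $\int H_s(V,V)\rho=\lambda$. Hence (10) reads $X=\int w\,d(\omega_+-\omega_-)$, where
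$$
\omega_+=\omega+\big[\kappa H_0(V,V)+\lambda^2u^2\big]\rho\,dx,\qquad
\omega_-=\big[\kappa H_0(V,V)+2\lambda H_s(V,V)\big]\rho\,dx .
$$
Both measures are nonnegative, because $\nabla^2U+\kappa H_0\ge0$. Since $\int H_0(V,V)\rho=\lambda-sX$, both have mass $2\lambda^2+\kappa(\lambda-sX)$. Therefore
$$
|X|\le\eta\,(2\lambda^2+\kappa\lambda+s\kappa|X|).
$$
As $\tau'=X/\lambda^2$, this says
$$
|\tau'|\le\frac{\eta(2+\kappa\tau)}{1-s\kappa\eta}.
$$
It follows that $(1-s\kappa\eta)(2+\kappa\tau)$ is nonincreasing. Thus $|\tau'|\le\eta(2+\kappa\tau(0))(1-s\kappa\eta)^{-2}$. Integrating over $[0,1]$ completes the proof. ∎

*Proof of Theorem 2.* Extend $\Psi=U+\kappa\phi_K$ to a convex function on $\mathbb R^D$ with the same Lipschitz constant. With $\phi^s$ from (5), put $U^s=\Psi*\chi_s-\kappa\phi^s$, plus a normalizing constant. Then $U^s$ is smooth and $(L+2\kappa)$-Lipschitz, $U^s+\kappa\phi^s$ is convex, and $U^s\to U$ uniformly. By Section A.4 and Proposition 1, we may replace $\phi_K$ by a regular $\phi_0$, take $U$ smooth, and take the landmark potential $\phi$ regular.

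**Step 1: eigenvalues.** Lemma 2 and the min–max principle give
$$
\big(1-\kappa(\epsilon+\eta)\big)\tau_k(\phi)\le\tau_k(Y,\epsilon)\le\tau_k(\phi)+\epsilon .
$$
Put $t_0=\tau_k(\phi_0)$. By Proposition 2,
$$
|\tau_k(Y,\epsilon)-t_0|\le\frac{\eta(2+\kappa t_0)}{1-\kappa\eta}+\max\{\epsilon,\ \kappa(\epsilon+\eta)t_0\},
$$
which implies (3).

**Step 2: operators.** Constants may now depend on $\kappa$. All the operators have norm at most $C$, so we may assume $\kappa\eta\le1/2$. Let $V$ be the flux of $g$ for $\phi$, with $\|g\|=1$, and put $J=\int H_0(V,V)\rho$.

Use (11) with $w=\phi_0-\phi+b|x|^2/2$, where $b=1/(1+\kappa)$. Then $\operatorname{osc}w\le5$, $\kappa\operatorname{osc}w\le1$ and $|\nabla w|\le3$. The measures $\omega+\kappa H_0(V,V)\rho\,dx$ and $(g^2+\kappa H_0(V,V))\rho\,dx$ are nonnegative, and both have mass $1+\kappa J$. Hence
$$
J-\langle g,G_\phi g\rangle+b\|V\|^2\le(1+\kappa J)\operatorname{osc}w+6\|V\|\le5+J+6\|V\| .
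$$
It follows that $\|V\|\le C$.

Thus $V=V_h$ for $h=g-V\cdot\nabla U$, and $\|h\|_\gamma\le C$. By (7) and Lemma 3,
$$
\langle g,(G_{\phi_0}-G_\phi)g\rangle\le C\sqrt\eta,\qquad e(V)^2\le C\epsilon .
$$
The bound $\|V\|\le C$ also holds for the flux of $\phi_0$, which gives $\langle g,(G_\phi-G_{\phi_0})g\rangle\le C\sqrt\eta$. By Lemma 2(a), $\|R-G_{\phi_0}\|\le C(\sqrt\eta+\epsilon)$. ∎

## Appendix E. Proof of Theorem 3 – variance analysis

Let $\mathcal N(f)=\sum_j\pi_jf_j^2$. The forms $\mathcal N$ and $\mathcal E$ are the expectations of $\sum_jP_j(x)f_j^2$ and $\epsilon^{-1}\operatorname{Var}_x(f)$. These satisfy
$$
\sum_jP_j(x)f_j^2\le\frac{\mathcal N(f)}{\pi_{\min}},\qquad
\frac{\operatorname{Var}_x(f)}{\epsilon}\le\frac{\operatorname{Var}_\pi f}{\epsilon\pi_{\min}}\le\frac{\tau_1}{\epsilon\pi_{\min}}\mathcal E(f).
$$
Let $\widehat{\mathcal N}$ and $\widehat{\mathcal E}$ be the sample averages. Apply (F3) to each, working modulo constants for $\mathcal E$, and recall that $\tau_1\ge\epsilon$. With probability at least $1-\zeta$,
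$$
|\widehat{\mathcal N}-\mathcal N|\le t\mathcal N,\qquad|\widehat{\mathcal E}-\mathcal E|\le t\mathcal E .
$$
For $1\le k<m$, the min–max values of $\mathcal E/\mathcal N$ and $\widehat{\mathcal E}/\widehat{\mathcal N}$ are $1/\tau_k$ and $1/\hat\tau_k$. For $k\ge m$ we have $\tau_k=\hat\tau_k=\epsilon$. Item 1 follows because $(1+t)/(1-t)\le1+3t$.

For item 2, the eigenvector has the form $A\hat f$, where $\widehat{\mathcal N}(\hat f,\cdot)=\hat\tau_k\widehat{\mathcal E}(\hat f,\cdot)$. Let $f$ be $\hat f$ minus its $\pi$-mean, scaled so that $\mathcal N(f)=1$, and put $u=Pf$. Since $\hat f$ is $\widehat{\mathcal N}$-orthogonal to constants, $\widehat{\mathcal N}(\hat f)\le\widehat{\mathcal N}(f)\le1+t$. Consequently
$$
\mathcal N(\hat f)\le2,\qquad\hat\tau_k\mathcal E(f)\le2,\qquad\hat\tau_k\le2\tau_1 .
$$

Put $z=\epsilon(I-P^*P)^{-1}f-\hat\tau_kf$, which has $\pi$-mean zero. Then
$$
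\mathcal E(z)=(\mathcal N-\widehat{\mathcal N})(\hat f,z)+\hat\tau_k(\widehat{\mathcal E}-\mathcal E)(\hat f,z)\le4t\sqrt{\tau_1\mathcal E(z)} .
$$
Therefore
$$
\|Ru-\hat\tau_ku\|=\|Pz\|\le\sqrt{\tau_1\mathcal E(z)}\le4t\tau_1 .
$$
Finally, $\|u\|^2=1-\epsilon\mathcal E(f)\ge1-2(1-\hat\mu_k)\ge1/2$. This proves item 2. ∎

*Proof of Corollary 1.* The set $y_j+\sqrt\epsilon\,(\Omega-y_j)$ lies in $\Omega$ and has $\rho$-mass at least $e^{-2L}\epsilon^{D/2}$. On this set $P_j\ge e^{-2}/m$. Hence $\pi_{\min}\ge e^{-2-2L}\epsilon^{D/2}/m$.

Since $\tau_1\le C$, Theorem 3 applies for large $n$ with $\zeta=n^{-2}$ and $t=C\epsilon\sqrt{\log n}$. Combine it with Theorem 1 or with (3). In the latter case, the bound is trivial when $\kappa(\eta+\epsilon)>1/2$. ∎

## Appendix F. Proof of Theorem 4 – the limiting operator

**Part (a).** Suppose $\mathcal D_K(u)<\infty$. For $F\in C_c^\infty(\Omega;\mathbb R^D)$, put $g=-\rho^{-1}\operatorname{div}(\rho F)$. Completing the square in (6) gives $\langle g,G_\phi g\rangle\le\int H(F,F)\rho$. Passing to the limit along (5) gives $\langle g,G_Kg\rangle\le\int\rho\,\mathsf H(F,F)$. Hence
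$$
\Big|\int u\operatorname{div}(\rho F)\Big|^2\le\mathcal D_K(u)\int\rho\,\mathsf H(F,F).
$$
By the Riesz representation theorem, there is a field $V$ such that
$$
-\int u\operatorname{div}(\rho F)=\int\rho\,\mathsf H(V,F),\qquad\int\rho\,\mathsf H(V,V)\le\mathcal D_K(u).
$$
By mollification, the identity extends to compactly supported Lipschitz $F$. Replacing $F$ with $F/\rho$ gives $\nabla u=\mathsf HV$.

Conversely, suppose $\nabla u=\mathsf HV$. Fix a ball $B(x_0,2c)\subset\Omega$. Put $\Theta_sx=x_0+(1-s)(x-x_0)$, and let $\chi_s$ be supported in $B(0,cs)$. By convexity, the functions
$$
u_s=(u*\chi_s)\circ\Theta_s,\qquad\phi_s=(\phi_K*\chi_s)\circ\Theta_s+s|x|^2/2
$$
are well defined and smooth on $\overline\Omega$, and $\phi_s$ is regular. By Cauchy–Schwarz,
$$
(\nabla^2\phi_s)^{-1}(\nabla u_s,\nabla u_s)\le\big(\chi_s*\mathsf H(V,V)\big)\circ\Theta_s .
$$
Integrate against $\rho$, which is positive and uniformly continuous. By (6),
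$$
2\langle g,u_s\rangle-\langle g,G_{\phi_s}g\rangle\le(1+o(1))\int\rho\,\mathsf H(V,V).
$$
As $s\to0$, we have $u_s\to u$ in $L^2$ and $G_{\phi_s}\to G_K$. Taking the supremum over $g$ gives $\mathcal D_K(u)\le\int\rho\,\mathsf H(V,V)$.

**Part (b).** The jump part of $\mathsf H$ is $(\mathsf p^+-\mathsf p^-)\otimes\mathbf n\,\mathcal H^{D-1}|_\Sigma$. It is symmetric and nonnegative, so $\mathsf p^+-\mathsf p^-=|\mathsf p^+-\mathsf p^-|\,\mathbf n$. By (F4), $\nabla(f\circ\mathsf p)=\mathsf HV$ with
$$
V=\nabla f(\mathsf p)\ \text{ off }\Sigma,\qquad
V=\frac{f(\mathsf p^+)-f(\mathsf p^-)}{|\mathsf p^+-\mathsf p^-|}\,\mathbf n\ \text{ on }\Sigma .
$$
Now apply part (a).

**Part (c).** Let $O$ be the complement in $\Omega$ of the cut locus of $M$. We use the standard description of normal coordinates. The set $O$ is open, has full measure and contains $M$. On $O$ the map $\mathsf p$ is a smooth submersion with convex fibers. Write $x=y+v$ with $y=\mathsf p(x)$, and let $S_v$ be the shape operator. Then $\nabla\mathsf p$ equals $(I-S_v)^{-1}>0$ on $T_yM$ and vanishes on the normal space. Also $dx=\det(I-S_v)\,dv\,d\mathrm{vol}(y)$.

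Integrating over the fiber at $y$, define
$$
\mathsf w(y)=\int\rho(y+v)\det(I-S_v)\,dv,\qquad
\mathsf A(y)=\int\rho(y+v)\operatorname{adj}(I-S_v)\,dv .
$$
Then $\|f\circ\mathsf p\|^2=\int_Mf^2\mathsf w$, and the part of the energy carried by $O$ is $\int_M\mathsf A(\nabla_Mf,\nabla_Mf)$. We claim that, uniformly on $M$,
$$
\mathsf w=p+O(\sigma^2),\qquad\mathsf A=pI+O(\sigma^2). \tag{14}
$$

The function $\mathsf w$ is the density of $\mathsf p(Z+\sigma\xi)$, and $\mathsf A$ is this density weighted by $\nabla\mathsf p$. Choose $c>0$ so that, for $|b|\le c$, we have $M+b\subset O$ and $z\mapsto\mathsf p(z+b)$ is a diffeomorphism of $M$. Conditionally on $\sigma\xi=b$, the two densities are smooth in $(y,b)$, and they equal $p$ and $pI$ at $b=0$. Averaging over $|b|\le c$ cancels the linear term by symmetry and leaves $O(\sigma^2)$.

The event $|\sigma\xi|>c$ contributes at most $C\sigma^{-D}e^{-c^2/2\sigma^2}$ to $\rho$ at each point, and the determinant and adjugate above are bounded. Conditioning on $\Omega$ changes the normalization by an exponentially small amount. This proves (14).

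For the lower bound, let $\mathcal D_M(u)<\infty$. By part (a), $u\in H^1_{\rm loc}(O)$ and its derivative along the fibers vanishes. The fibers are connected, so $u=f\circ\mathsf p$ with $f\in H^1(M)$, and
$$
\mathcal D_M(u)\ge\int_M\mathsf A(\nabla_Mf,\nabla_Mf).
$$
By (14) and the min–max principle, $1/\tau_k(M)\ge\lambda_k-O(\sigma^2)$.

For the upper bound, extend the first $k+1$ eigenfunctions on $M$ to smooth Lipschitz functions on $\mathbb R^D$, and let $f$ lie in their span. By (4),
$$
\mathcal D_M(f\circ\mathsf p)\le\int_M\mathsf A(\nabla_Mf,\nabla_Mf)+\operatorname{Lip}(f)^2\,\operatorname{tr}\mathsf H(\Omega)\,\sup_{\Omega\setminus O}\rho .
$$
The measure $\mathsf H$ is finite and independent of $\sigma$. The supremum is exponentially small, since $\Omega\setminus O$ lies at distance at least $c$ from $M$. By (14) and the min–max principle, $1/\tau_k(M)\le\lambda_k+O(\sigma^2)$. ∎
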